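# The Width Needed for Fast Agnostic Rates, or: What One Extra Neuron Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic regression, a learner must predict almost as well as the best network of width $m$, without assuming that the data come from such a network. If its output must also have width $m$, its worst-case excess risk on $n$ samples decays like $n^{-1/2}$. With width $2m$, the rate $1/n$ is attainable up to logarithms. We determine what happens in between. For two-layer ReLU networks of bounded path norm, one extra neuron improves the minimax exponent from $1/2$ to $2/3$, and no estimator does better until the width reaches exactly $2m$. Plain least squares has exponent $2/3$ at every fixed width above $m$. For sparse convex aggregation of $M$ functions, we find the minimax rate in all parameters. With $k$ terms, where $m\le k\le(2-\rho)m$ for a fixed $\rho>0$, it is $\min\{(L/n)^{1/2},\,(m^2/(k-m))^{1/3}(L/n)^{2/3}\}$, where $L=\log(eM/m)$. The lower bound comes from an expander code.

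## 1 INTRODUCTION

A statistical model is rarely correct, so a predictor is often judged by its excess risk over the best member of a reference class. For the squared loss, the geometry of that class matters as much as its size. Lee, Bartlett and Williamson (1998) showed that convex classes of finite pseudo-dimension can be learned at the fast rate $1/n$, up to logarithms. They also showed that a learner confined to a non-convex class is held to the slow rate $n^{-1/2}$. Networks of fixed width are a standard example of the second kind.

This paper answers the following question: *How much wider than the reference network must the learner be to escape the slow rate?*

The known remedy is to average. The star estimator of Audibert (2007) combines two members of the reference class and attains the fast rate. When the reference is the best single function in a list, this settles the question: one function is too few and two are enough (Gaïffas and Lecué, 2011). For networks of width $m$, however, averaging doubles the width. To our knowledge, no rate better than $n^{-1/2}$ was known for any output width strictly between $m$ and $2m$, and no lower bound there excluded $1/n$.

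We show that neither rate is correct in this range. Theorem 1 treats sparse aggregation and Theorem 2 treats ReLU networks. For fixed $m$, and up to logarithms, the answer is as follows.

| Output width $k$ | Minimax excess risk | Least squares at width $k$ |
|---|---|---|
| $k=m$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $m<k<2m$ | $n^{-2/3}$ (new) | $n^{-2/3}$ (new) |
| $k\ge 2m$ | $n^{-1}$ | $n^{-2/3}$ (new) |

Three consequences follow. Training a slightly wider network improves the worst-case guarantee against the narrow class, with no change to the training objective. The factor two paid by the star estimator is necessary, down to the last neuron. Finally, for sparse aggregation, $j$ spare terms divide the intermediate rate by $j^{1/3}$, and this is optimal. Proofs are given in the appendices.

## 2 RELATED WORK

**Convexity and fast rates.** The slow rate for proper learners is due to Lee et al. (1998, corrected in 2008). For finite classes, see Juditsky et al. (2008) and Rigollet and Tsybakov (2012, Theorem 2.1). These arguments use two tied predictors at a constant distance. They do not extend to our setting, where a single spare unit beats both predictors by a constant.

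**Aggregation.** Without a restriction on the output, optimal rates against sparse combinations are well understood (Bunea et al., 2007; Lounici, 2007; Rigollet and Tsybakov, 2011). Estimators that combine two members of the reference class appear in Audibert (2007), Gaïffas and Lecué (2011) and Mendelson (2019). Lecué and Mendelson (2009) showed that least squares over the whole convex hull of a large dictionary is suboptimal against its best element. We study least squares at the sparsity levels in between.

**Sampling and merging networks.** Sparsifying a convex combination by sampling is Maurey's method (Pisier, 1981). Taking a small step towards a sampled unit is the basis of greedy approximation (Jones, 1992; Barron, 1993; Lee et al., 1996). Gidel et al. (2021) combine sampling with the fact that an average of networks is one larger network, and obtain equilibria against opponents of smaller capacity. Proposition 1 uses the same two operations.

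**Offset inequalities.** Liang et al. (2015) derived fast rates from a negative quadratic term in the empirical excess risk. Kanade et al. (2022) gave exponential tail bounds in this framework, including for sparse classes. Proposition 2 is a bound of their type, proved here in the form we need.

**Expander codes.** Our lower bound uses graph codes (Tanner, 1981; Sipser and Spielman, 1996) and the confinement bound for expander walks (Ajtai et al., 1987). Describing a code by consistent local marginals comes from linear programming decoding (Feldman et al., 2005).

## 3 MOTIVATION: TIES BETWEEN NARROW NETWORKS

Let $\mathcal H$ be a set of functions from $\mathcal X$ to $[-1,1]$, called *units*. The predictors of width $k$ are

$$\mathcal F_k=\Big\{\sum_{i=1}^k\theta_ih_i:\ h_i\in\mathcal H,\ \theta_i\ge0,\ \sum_i\theta_i=1\Big\}.$$

We observe $n$ independent copies of $(X,Y)\sim P$, with $|Y|\le1$. The risk is $R(f)=\mathbb E(f(X)-Y)^2$. We write $R_n$ for the empirical risk and $\|\cdot\|_n$ for the empirical $L^2$ norm. For an estimator $\hat f$, possibly randomized, define

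$$\mathcal E_m(\hat f)=\sup_P\Big[\mathbb E R(\hat f)-\inf_{f\in\mathcal F_m}R(f)\Big],\qquad V_n(m,k)=\inf_{\hat f\text{ with values in }\mathcal F_k}\mathcal E_m(\hat f).$$

Throughout, $k\ge m$, and $\hat g_k$ denotes any minimizer of $R_n$ over $\mathcal F_k$.

**Where the exponent comes from.** The following heuristic explains the proofs. Suppose $f,g\in\mathcal F_m$ are at distance $D$ and the sample cannot tell which is better. Choosing the wrong one costs about $D/\sqrt n$. A learner can hedge by mixing them, since

$$R\big((1-\eta)f+\eta g\big)=(1-\eta)R(f)+\eta R(g)-\eta(1-\eta)\|f-g\|^2. \tag{1}$$

With width $2m$, mixing gains about $D^2$. Only ties with $D\lesssim n^{-1/2}$ remain harmful, and they cost $1/n$.

With width $m+j$, the learner can replace $g$ by $j$ sampled units. This adds variance $\eta^2/j$, so the gain is about $\max_\eta(\eta D^2-\eta^2/j)\asymp jD^4$. Ties now remain harmful up to $D^3\asymp 1/(j\sqrt n)$, where they cost $j^{-1/3}n^{-2/3}$. The main difficulty is to show that no estimator can hedge more cheaply.

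## 4 AN ASSUMPTION ON THE UNITS

**Assumption 1.** For some $M\ge m$, there is a subset $\mathcal H_0\subseteq\mathcal H$ of at most $M$ units that approximates every unit within $1/n$ in the supremum norm. We write $L=\log(eM/m)$.

We also assume that empirical minimizers exist. This holds by compactness in both examples below.

**Example 1 (Sparse convex aggregation).** The units are the coordinates of $\mathcal X=[-1,1]^M$. Predictors are probability vectors $\theta$ with at most $k$ nonzero entries. Any dictionary of $M$ functions bounded by one reduces to this case, by taking their values as the input.

**Example 2 (ReLU networks).** Let $\mathcal X=[-1,1]^d$, $\sigma(z)=\max(z,0)$ and

$$\mathcal H=\{x\mapsto\pm\sigma(w\cdot x+b):\ \|w\|_1+|b|\le1\}.$$

Then $\mathcal F_k$ is the set of two-layer networks with $k$ neurons and $\ell_1$ path norm at most one. A net of the $\ell_1$ ball gives Assumption 1 with $M=\max\{m,\,2(3n)^{d+1}\}$.

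## 5 A WIDTH–RATE THEOREM

**Theorem 1 (Informal).** *Below width $2m$, least squares attains the optimal exponent in $n$. This exponent is $1/2$ at width $m$ and $2/3$ at every width from $m+1$ to $2m-1$.*

The proof has three steps. (i) In §5.1, spare units give least squares a weak form of the curvature it would have on a convex class. (ii) In §5.2, this curvature yields a risk bound. (iii) In §5.3, we construct exponentially many tied predictors between which no sparse estimator can hedge cheaply. The formal statement is in §5.4.

### 5.1 Spare Units Create Curvature

Put $v=1/(k-m)$ if $k<2m$, with $v=\infty$ when $k=m$. Put $v=4m/k^2$ if $k\ge2m$.

**Proposition 1.** *For every sample, every $f\in\mathcal F_m$ and every $\eta\in(0,1/2]$,*

$$R_n(\hat g_k)-R_n(f)\le-\eta\|\hat g_k-f\|_n^2+\min\{2\eta^2v,\ 4\eta/k\}.$$

Without spare units, the error term is linear in $\eta$. One spare unit makes it quadratic. The estimator does not depend on $\eta$, so we may choose $\eta$ freely in the analysis.

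### 5.2 From Curvature to Excess Risk

**Proposition 2.** *Under Assumption 1, fix $f\in\mathcal F_m$ and $\eta\in(0,1/2]$. There is a random variable $Z$ with $\mathbb Ee^Z\le1$ such that, for all $g\in\mathcal F_k$,*

$$R(g)-R(f)\le R_n(g)-R_n(f)+\eta\|g-f\|_n^2+\frac{400\,(3kL+Z)}{\eta n}.$$

The quadratic terms in the two propositions cancel, which gives the following bound.

**Corollary 1.** *Under Assumption 1, for an absolute constant $C$,*

$$\mathcal E_m(\hat g_k)\le C\,\frac{kL}{n}+C\min\Big\{\Big(\frac Ln\Big)^{1/2},\ \Big(\frac{m^2}{\min(k-m,\,m)}\Big)^{1/3}\Big(\frac Ln\Big)^{2/3}\Big\}.$$

*Moreover, $V_n(m,2m)\le CmL/n$.*

The last claim is the known guarantee for the star estimator. Since $\mathbb P(Z>x)\le e^{-x}$, the same proof gives high-probability bounds.

### 5.3 Problems on Which Hedging Is Expensive

In Example 1, write $\theta^S$ for the uniform probability vector on a set $S$ of coordinates.

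**Proposition 3.** *For every $\rho\in(0,1]$ there is $K\ge1$ with the following property. If $M\ge Km$, there exist a set of at most $M$ coordinates partitioned into $m$ blocks, a family $\mathcal S$ of sets containing one coordinate per block, and a distribution $P_0$ with risk $R_0$, such that:*

*(a) $\log|\mathcal S|\ge mL_0$ for some $L_0$ with $\max(\log16,\,L/K)\le L_0\le L$. Distinct members of $\mathcal S$ share fewer than $m/2$ coordinates.*

*(b) $R_0(\theta^S)=0$ for all $S\in\mathcal S$. If a probability vector $\theta$ gives mass $\mu_i$ to block $i$, then $\sum_i(\mu_i-1/m)^2\le KR_0(\theta)$.*

*(c) If $\theta$ has at most $m+j$ nonzero entries, with $0\le j\le(1-\rho)m$, then*

$$\frac1m-\|\theta\|_2^2\le K\Big(\frac{\sqrt{jR_0(\theta)}}{m}+R_0(\theta)\Big).$$

The left side of (c) measures the benefit of hedging. It is zero at each $\theta^S$. At the midpoint of two of them it has order $1/m$, while $R_0$ is still zero. Part (c) says that an estimator with too few terms obtains this benefit only by increasing $R_0$.

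### 5.4 The Minimax Rate of Sparse Aggregation

**Theorem 1.** *Consider Example 1. For every $\rho\in(0,1]$ there are constants $c_\rho,K_\rho>0$ such that, if $M\ge K_\rho m$ and $m^2L\le n$:*

1. *For $m\le k\le(2-\rho)m$,*
$$c_\rho\gamma\le V_n(m,k)\le\mathcal E_m(\hat g_k)\le C\gamma,\qquad \gamma=\min\Big\{\Big(\frac Ln\Big)^{1/2},\ \Big(\frac{m^2}{k-m}\Big)^{1/3}\Big(\frac Ln\Big)^{2/3}\Big\}.$$
2. *For $k\ge2m$, we have $c_\rho\, mL/n\le V_n(m,k)\le C\,mL/n$.*

*Here $C$ is an absolute constant. In addition, for any fixed $m<k<2m\le M$, we have $V_n(m,k)=\Theta(n^{-2/3})$ as $n\to\infty$.*

The condition $m^2L\le n$ says that the fast rate $mL/n$ is at most the slow rate $\sqrt{L/n}$. Spare units begin to help when $k-m$ exceeds $m^2\sqrt{L/n}$ in order of magnitude. In particular, one unit helps once $n\gg m^4L$. Part 2 recovers the known unrestricted rate and is included for comparison.

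## 6 APPLICATION: TWO-LAYER RELU NETWORKS

A lower bound for dictionaries does not directly give one for networks. Neurons can move, and one neuron may imitate a combination of several others. We rule this out with a distribution whose residual pins each useful neuron to a coordinate direction.

**Theorem 2.** *Consider Example 2 with $m\ge2$ and $d\ge2m$. Let $a=1/2$ if $k=m$, let $a=2/3$ if $m<k<2m$, and let $a=1$ if $k\ge2m$. There are $c,C,n_0>0$, depending only on $m$ and $k$, such that for $n\ge n_0$,*

$$c\,n^{-a}\le V_n(m,k)\le C\Big(\frac{d\log n}{n}\Big)^{a}.$$

*If $k>m$ and $d\ge m+k$, every least squares estimator satisfies*

$$c\,n^{-2/3}\le\mathcal E_m(\hat g_k)\le C\Big(\frac{d\log n}{n}\Big)^{2/3}.$$

Up to logarithms, the sample complexity for excess risk $\varepsilon$ therefore passes from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ to $\varepsilon^{-1}$. The first improvement needs only one more neuron. The second needs both twice the width and an estimator other than least squares at a fixed width.

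## 7 DISCUSSION

A convex class lets the learner hedge between tied predictors for free. A slightly wider network can also hedge, but it pays for the sampling error of the part it cannot represent. Balancing that price against the statistical error gives the exponent $2/3$, and the lower bounds show that the price cannot be avoided.

Some questions remain. The constant $c_\rho$ deteriorates as $\rho\to0$, so for $k=2m-o(m)$ we determine the dependence on $n$ but not on $m$ and $M$. Theorem 2 leaves the logarithms and the dependence on $m$ and $d$ open. The results are statistical, and least squares over $\mathcal F_k$ is in general computationally hard. Finally, Proposition 1 uses the norm bound and the additive form of a two-layer network. We do not know whether the intermediate regime exists for deeper networks.

## A Proofs for Section 5

### A.1 Proof of Proposition 1

Suppose $k>m$. We first show that every $g\in\mathcal F_k$ is the mean of a random $G\in\mathcal F_{k-m}$ with $\operatorname{Var}G(x)\le v$ for all $x$.

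If $k<2m$, average $k-m$ units drawn independently according to the weights of $g$. If $k\ge2m$, the $2m$ lightest terms of $g$ have total weight $s\le2m/k$. Replace them by $m$ independent draws from their normalized weights, giving each draw weight $s/m$. This leaves $k-m$ terms, with variance at most $s^2/m\le v$.

Apply this to $g=\hat g_k$ and write $D=\|\hat g_k-f\|_n$. The predictor $(1-\eta)f+\eta G$ belongs to $\mathcal F_k$. Averaging over $G$ and using the empirical version of (1) gives

$$R_n(\hat g_k)\le(1-\eta)R_n(f)+\eta R_n(\hat g_k)-\eta(1-\eta)D^2+\eta^2v.$$

Rearranging and dividing by $1-\eta\ge1/2$ gives the first bound.

For the second bound, which also covers $k=m$, average $k$ units drawn from $(f+\hat g_k)/2$. This yields

$$R_n(\hat g_k)\le\tfrac12R_n(f)+\tfrac12R_n(\hat g_k)-D^2/4+1/k,$$

so $R_n(\hat g_k)-R_n(f)\le-D^2/2+2/k$. The left side is nonpositive. It is therefore at most $2\eta$ times itself, and hence at most $-\eta D^2+4\eta/k$. ∎

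### A.2 Proof of Proposition 2

We use the following inequality from the proof of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Let $T\subset\mathbb R^2$ be bounded, let $\phi$ be 1-Lipschitz with $\phi(0)=0$, let $\Psi$ be convex and nondecreasing, and let $s$ be a uniform sign. Then

$$\mathbb E\,\Psi\big(\sup_{T}(t_1+s\phi(t_2))\big)\le\mathbb E\,\Psi\big(\sup_T(t_1+st_2)\big). \tag{2}$$

First let $g$ range over width-$k$ combinations of $\mathcal H_0$, and write $u=g-f$, so that $|u|\le2$. Define

$$\phi_{x,y}(z)=z^2+2z(f(x)-y)+\eta z^2/2.$$

This function vanishes at zero and is 10-Lipschitz on $[-2,2]$. With $P_n$ the empirical measure, set

$$W=n\sup_g\big[R(g)-R(f)-R_n(g)+R_n(f)-\eta\|u\|_n^2\big]=n\sup_g\Big[(P-P_n)\phi(u)-\frac\eta2(P+P_n)u^2\Big].$$

To bound $\mathbb Ee^{\lambda W}$, replace $P$ by an independent ghost sample, using Jensen's inequality. Exchanging a sample point with its ghost leaves the quadratic term unchanged, so we may insert independent signs $s_i$ in the first term. Cauchy–Schwarz then separates the two samples. Applying (2) one coordinate at a time gives, for $\lambda>0$ and $u_i=u(X_i)$,

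$$\mathbb Ee^{\lambda W}\le\mathbb E\exp\Big(2\lambda\sup_g\sum_i\big[s_i\phi_{X_i,Y_i}(u_i)-\tfrac\eta2u_i^2\big]\Big)\le\mathbb E\exp\Big(2\lambda\sup_g\sum_i\big[10s_iu_i-\tfrac\eta2u_i^2\big]\Big).$$

Given the sample, the vector $(u_i)$ lies in one of at most $\binom{M}{\min(k,M)}\le e^{kL}$ subspaces of dimension at most $k+1$. On a subspace with orthogonal projection $\Pi$, the last supremum is at most $50\|\Pi s\|^2/\eta$.

For a standard Gaussian vector $\xi$,

$$\mathbb Ee^{\|\Pi s\|^2/4}=\mathbb Ee^{\langle\Pi\xi,s\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{(k+1)/2}\le e^{kL}.$$

Taking $\lambda=\eta/400$ and summing over subspaces gives $\mathbb Ee^{\lambda W}\le e^{2kL}$. Put $Z=\lambda W-2kL$.

A general $g\in\mathcal F_k$ is within $1/n$ of such a combination in the supremum norm. This replacement changes each of $R(g)$, $R_n(g)$ and $\|g-f\|_n^2$ by at most $4/n$. Replacing $2kL$ by $3kL$ absorbs the total. ∎

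### A.3 Proof of Corollary 1

Let $\psi=kL/n$. Since $\mathbb EZ\le0$, Propositions 1 and 2 give, for every $f\in\mathcal F_m$,

$$\mathbb ER(\hat g_k)-R(f)\le1200\,\psi/\eta+\min\{2\eta^2v,\ 4\eta/k\}.$$

The choice $\eta=\min\{1/2,\sqrt{k\psi}\}$ gives $C(\psi+\sqrt{\psi/k})$. For $k>m$, the choice $\eta=\min\{1/2,(\psi/v)^{1/3}\}$ gives $C(\psi+(v\psi^2)^{1/3})$. The first claim follows because $vk^2\le4m^2/\min(k-m,m)$.

For the second claim, let $\hat f$ minimize $R_n$ over all segments joining $\hat g_m$ to a member of $\mathcal F_m$. This is the star estimator, and $\hat f\in\mathcal F_{2m}$. Comparison with the midpoint of $\hat g_m$ and $f$ gives

$$R_n(\hat f)\le R_n(f)-\tfrac14\|\hat g_m-f\|_n^2.$$

Optimality of $\hat f$ on its own segment gives

$$R_n(\hat f)\le R_n(\hat g_m)-\|\hat f-\hat g_m\|_n^2\le R_n(f)-\|\hat f-\hat g_m\|_n^2.$$

Averaging the two yields $R_n(\hat f)-R_n(f)\le-\|\hat f-f\|_n^2/16$. Now apply Proposition 2 with $k=2m$ and $\eta=1/16$. ∎

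### A.4 Proof of Proposition 3

**The graph.** We use the standard existence of expanders (see Hoory et al., 2006). There is an absolute constant $r\ge2$ such that, for every $m$, some $r$-regular undirected multigraph on $[m]$, with loops allowed, has a normalized adjacency matrix $A$ of norm at most $1/2$ on $\mathbf 1^\perp$.

Choose $t\ge2$ with $(1-\rho/4)^{t-1}\le1/(8t)$, and put $N=r^{t-1}$. Let $\Omega$ be the set of the $mN$ walks $\omega$ with $t$ vertices $\omega_1,\dots,\omega_t$, counted with edge multiplicities.

We have $-I/2\preceq A\preceq(I+\mathbf 1\mathbf 1^\top/m)/2$. If $|T|\le(1-\rho/2)m$, the principal submatrix $A_T$ therefore has norm at most $1-\rho/4$. Hence

$$\#\{\omega\text{ contained in }T\}=N\,\mathbf 1^\top A_T^{t-1}\mathbf 1\le\frac{N|T|}{8t}\qquad\text{whenever }|T|\le(1-\rho/2)m. \tag{3}$$

**The code.** A *slot* is a pair $(\omega,\tau)$ with $\tau\in[t]$. It belongs to the vertex $\omega_\tau$. Every vertex has $\Delta=tN$ slots.

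Let $q$ be the largest power of two with $mq^\Delta\le M$, and set $L_0=\log q$. For $K$ large enough, $q\ge\max(16,\Delta)$. Maximality of $q$ then gives $L_0\le L\le2\Delta L_0$.

At each vertex, place a Reed–Solomon code over $\mathbb F_q$, indexed by its $\Delta$ slots, of codimension $\lfloor N/2\rfloor$. Distinct local words differ in at least $N/2$ slots. Block $i$ has one coordinate $(i,c)$ for each local word $c$ at vertex $i$. There are at most $mq^\Delta\le M$ coordinates.

An assignment $u\in\mathbb F_q^\Omega$ writes the symbol $u_\omega$ in all $t$ slots of $\omega$. Call $u$ a *codeword* if this produces a local word $u|_i$ at every vertex $i$. Let $\mathcal S$ consist of the sets $\{(i,u|_i):i\in[m]\}$ over all codewords $u$.

**Proof of (a).** The codewords form a space of dimension at least $mN-m\lfloor N/2\rfloor\ge m$, so $\log|\mathcal S|\ge mL_0$.

For two distinct codewords, let $T\neq\emptyset$ be the set of vertices where their local words differ. The codewords differ on at least $N|T|/(2t)$ walks, and all these walks are contained in $T$. By (3), $|T|>(1-\rho/2)m\ge m/2$.

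**The distribution and the proof of (b).** Take independent uniform signs $\xi_i$ for $i\in[m]$, and $\xi_{\omega,\tau,a}$ for $\omega\in\Omega$, $1\le\tau<t$ and $a\in\mathbb F_q$. Set $\xi_{\omega,0,a}=\xi_{\omega,t,a}=0$ and $B=2\Delta+1$. Define $P_0$ by

$$X_{i,c}=\frac1B\Big[\xi_i+\sum_{(\omega,\tau):\,\omega_\tau=i}\big(\xi_{\omega,\tau,c(\omega,\tau)}-\xi_{\omega,\tau-1,c(\omega,\tau)}\big)\Big],\qquad Y=\frac1{Bm}\sum_i\xi_i.$$

All these variables lie in $[-1,1]$. For a slot $s$ of vertex $i$, let $\pi_s(a)=\sum_{c:\,c(s)=a}\theta_{i,c}$. Collecting the coefficient of each sign gives

$$B^2R_0(\theta)=Q:=\sum_i(\mu_i-1/m)^2+\sum_\omega\sum_{\tau<t}\|\pi_{\omega,\tau}-\pi_{\omega,\tau+1}\|_2^2.$$

For $\theta=\theta^S$, every block has mass $1/m$ and the marginals agree along every walk. This proves (b) for $K\ge B^2$.

**Proof of (c).** If $Q\ge\rho/(2m)$, then $1/m\le2B^2R_0(\theta)/\rho$, and (c) holds for $K\ge2B^2/\rho$. So assume $Q<\rho/(2m)$.

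At most $m^2Q$ blocks have zero mass. The set $T$ of blocks with at least two nonzero entries therefore satisfies

$$|T|\le j+m^2Q\le(1-\rho/2)m. \tag{4}$$

For a block $i$ and one of its slots $s$, define

$$\beta_i=\mu_i-\max_c\theta_{i,c},\qquad y_s=\mu_i-\max_a\pi_s(a),\qquad\alpha=\sum_i\beta_i.$$

Then $0\le y_s\le\beta_i$, and $\beta$ vanishes outside $T$.

Within block $i$, ordered pairs of distinct words have total product weight $\mu_i^2-\sum_c\theta_{i,c}^2\ge\mu_i\beta_i$. Pairs that differ at slot $s$ have total product weight $\mu_i^2-\|\pi_s\|_2^2\le2\mu_iy_s$. Every distinct pair differs in at least $N/2$ slots, so $\sum_{s\text{ of }i}y_s\ge N\beta_i/4$. Summing over blocks gives

$$\sum_\omega\max_\tau y_{\omega,\tau}\ge\frac1t\sum_sy_s\ge\frac{N\alpha}{4t}.$$

The level sets $\{i:\beta_i>x\}$, for $x>0$, lie in $T$. By (3) and (4),

$$\sum_\omega\min_\tau y_{\omega,\tau}\le\int_0^\infty\#\{\omega\text{ contained in }\{\beta>x\}\}\,dx\le\frac{N\alpha}{8t}.$$

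Thus the oscillations $o_\omega=\max_\tau y_{\omega,\tau}-\min_\tau y_{\omega,\tau}$ sum to at least $N\alpha/(8t)$.

On the other hand,

$$o_\omega\le\sum_{\tau<t}\Big(|\mu_{\omega_\tau}-\tfrac1m|+|\mu_{\omega_{\tau+1}}-\tfrac1m|+\|\pi_{\omega,\tau}-\pi_{\omega,\tau+1}\|_2\Big),$$

so $\sum_\omega o_\omega^2\le6t\Delta Q$. Only walks that meet $T$ have $o_\omega\ne0$, and there are at most $\Delta|T|$ of them. Cauchy–Schwarz gives $(N\alpha/8t)^2\le6t\Delta^2|T|Q$. With (4), this becomes

$$\alpha^2\le384\,t^5\,(j+m^2Q)\,Q.$$

Finally,

$$\|\theta\|_2^2\ge\sum_i(\mu_i-\beta_i)^2\ge\frac{(1-\alpha)^2}{m}\ge\frac1m-40\,t^{5/2}\Big(\frac{\sqrt{jQ}}m+Q\Big).$$

Since $t$ and $B$ depend only on $\rho$, this proves (c). ∎

### A.5 Proof of Theorem 1

The upper bounds follow from Corollary 1, because $mL/n\le\gamma$ when $m^2L\le n$ and $k<2m$.

For the lower bounds, use Proposition 3. Fill any unused coordinates with copies of a used one. Merging their weights cannot increase the support of a predictor, so we may ignore them.

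We use Fano's inequality in the following form. Suppose $S$ is uniform on $\mathcal S$, the sample is drawn from $P_S$, and $n\,\mathrm{KL}(P_S\|\bar P)\le mL_0/4$ for all $S$ and some fixed $\bar P$. Then any rule identifies $S$ with probability at most

$$\frac{mL_0/4+\log2}{mL_0}\le\frac12. \tag{5}$$

**Part 1.** Let $j=k-m$ and set

$$p_0=\min\Big\{1,\Big(\frac{m^4L_0}{j^2n}\Big)^{1/3}\Big\},\quad\gamma_0=\sqrt{\frac{p_0L_0}n},\quad\kappa=\frac1{128K^2},\quad p=\kappa p_0,\quad\varepsilon=\frac12\sqrt{\frac{L_0}{np_0}}.$$

Here $p_0=1$ if $j=0$. Since $p_0\ge L_0/n$, we have $\varepsilon\le1/2$. The definitions also give

$$\gamma/K\le\gamma_0\le1/m,\qquad p\varepsilon=\kappa\gamma_0/2,\qquad p_0^2j/m^2\le\gamma_0. \tag{6}$$

Define a distribution $\Lambda_S$ as follows. The label $Y$ is a uniform sign. Given $Y$, the coordinates of $X$ are independent signs, with mean $\varepsilon Y$ on $S$ and mean zero elsewhere. Let $P_S=(1-p)P_0+p\Lambda_S$, and let $\bar P$ be the same mixture with $\varepsilon=0$. Convexity of relative entropy gives $n\,\mathrm{KL}(P_S\|\bar P)\le npm\varepsilon^2\le mL_0/4$, so (5) applies.

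Write $\theta(S)$ for the mass of $\theta$ on $S$. The risk of $\theta$ under $\Lambda_S$ is at least

$$(1-\varepsilon\theta(S))^2+(1-\varepsilon^2)\|\theta\|_2^2,$$

with equality at $\theta^S$. Let $R_S$ be the risk under $P_S$. For $\theta\in\mathcal F_k$, writing $R_0=R_0(\theta)$, we obtain

$$R_S(\theta)-R_S(\theta^S)\ge\frac{R_0}2-p\Big(\frac1m-\|\theta\|_2^2\Big)_++p\varepsilon(1-\theta(S)).$$

Apply (c), using $pK\le1/8$ and $R_0/8-pK\sqrt{jR_0}/m\ge-2K^2p^2j/m^2$. By (6),

$$R_S(\theta)-R_S(\theta^S)\ge\underbrace{\frac{R_0}4+\frac{\kappa\gamma_0}2(1-\theta(S))}_{=:\,G_S(\theta)\ \ge\ 0}-\frac{\kappa\gamma_0}{64}. \tag{7}$$

We claim that, for each $\theta$, at most one $S$ has $G_S(\theta)<\kappa\gamma_0/16$.

If $R_0\ge1/(16Km)$, then $G_S(\theta)\ge\gamma_0/(64K)\ge\kappa\gamma_0/16$ for every $S$. Otherwise, (b) gives $\sum_i|\mu_i-1/m|\le1/4$. By (a), distinct $S,S'$ then satisfy

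$$\theta(S)+\theta(S')\le1+\theta(S\cap S')\le7/4.$$

So at most one $S$ has $\theta(S)>7/8$, which proves the claim.

By (5), every estimator has $G_S(\hat\theta)\ge\kappa\gamma_0/16$ with probability at least $1/2$. By (7), its average excess risk is at least $\kappa\gamma_0/64\ge\kappa\gamma/(64K)$.

**Part 2.** Let $X$ have independent coordinates uniform on $\{\pm\varepsilon\}$, now with $\varepsilon^2=m^2L_0/(4n)$. Let $Y$ be a sign with conditional mean $\langle\theta^S,X\rangle$. The relative entropy to the model with an independent uniform label is at most $\varepsilon^2/m$, so (5) applies.

The excess risk of $\theta$ is $\varepsilon^2\|\theta-\theta^S\|_2^2$. By (a), $\|\theta^S-\theta^{S'}\|_2^2>1/m$ for $S\ne S'$, so this excess exceeds $\varepsilon^2/(4m)$ for all but at most one $S$. Its average is therefore at least $mL_0/(32n)$.

**The last assertion.** The lower bound in §B.2 compares the estimator only with averages of the units $\sigma(x_1),\dots,\sigma(x_{2m})$. It applies in particular to estimators built from these units. Taking their values as the input gives the lower bound for Example 1, and Corollary 1 gives the upper bound. ∎

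## B Proof of Theorem 2

The upper bounds follow from Corollary 1 with $L=O(d\log n)$. The lower bound $c/n$ is the usual bound for estimating the mean of a sign: take $X=0$ and note that $\mathcal F_1$ contains all constants in $[-1,1]$.

For the other lower bounds, unused input coordinates are set to zero. We may thus take $d=m+m'$, where $m'\ge2$ is chosen below. Constants in this appendix depend only on $m$ and $m'$.

### B.1 Pinning the Neurons

Split the coordinates into groups $I_1$ and $I_2$, of sizes $m$ and $m'$. For $i\in I_1$ and $l\in I_2$, let $x^{il}$ have coordinate $i$ equal to $m/d$, coordinate $l$ equal to $m'/d$, and all other coordinates equal to $-1/(2d)$. Let $\nu$ be uniform on these points.

Write $f_\theta(x)=\sum_i\theta_i\sigma(x_i)$, and let $f_1,f_2$ correspond to uniform weights on $I_1,I_2$. Then

$$f_\theta(x^{il})=(m\theta_i+m'\theta_l)/d. \tag{8}$$

Both $f_1$ and $f_2$ equal $1/d$ on the support of $\nu$ and vanish at the origin. At the indicator vector $x_*$ of $I_1$, they equal $1$ and $0$ respectively.

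In this appendix, $P_0$ is the equal mixture of $(X\sim\nu,\ Y=1/d+1/2)$ and $(X=0,\ Y=-1/2)$. Put $\Phi(g)=\mathbb E_\nu g-g(0)$. Expanding the square gives

$$E(g):=R_0(g)-R_0(f_1)=\|g-f_1\|_{L^2(P_0)}^2+\tfrac12\big(1/d-\Phi(g)\big). \tag{9}$$

**Lemma 1.** *There is $\Gamma\ge1$ such that, for $k<m+m'$ and all $g\in\mathcal F_k$,*

$$E(g)\ge0\quad\text{and}\quad\operatorname{dist}(g(x_*),\{0,1\})\le\Gamma\sqrt{E(g)}.$$

*If $k=m=m'$, the distance is at most $\Gamma E(g)$.*

*Proof.* We first maximize $\Phi$ over single neurons. Let $\Psi(w)=\mathbb E_\nu\sigma(w\cdot X)$. Subadditivity of $\sigma$ gives

$$\Phi\big(\pm\sigma(w\cdot x+b)\big)\le\Psi(\pm w),\qquad\Psi(w)\le\frac1d\sum_iw_i^++\frac1{2d}\sum_iw_i^-.$$

Hence $\Phi\le1/d$ on $\mathcal H$, and $E\ge0$.

Equality $\Phi=1/d$ forces $\|w\|_1=1$ and thus $b=0$. The outer sign must then be positive, since otherwise $\Phi\le0$, and we must have $w\ge0$. For any two distinct coordinates, some support point of $\nu$ is positive in the first and negative in the second. Subadditivity is therefore strict if $w$ has two positive entries. The only maximizing parameters are those of the neurons $\sigma(x_i)$.

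The parameter set consists of two copies of the $\ell_1$ ball. It splits into finitely many polytopes on each of which $1/d-\Phi$ is affine and nonnegative. On each polytope, the zero set is a finite face, so it is empty or a single vertex. Writing points as convex combinations of vertices shows that $1/d-\Phi$ is at least a positive constant in the first case, and at least a constant times the distance to that vertex in the second. Thus every $h\in\mathcal H$ has an index $i$ with

$$\|h-\sigma(x_i)\|_\infty\le C\,(1/d-\Phi(h)).$$

Replace each neuron of $g$ accordingly. By (9) and linearity of $\Phi$, we obtain a probability vector $\theta$ with at most $k$ nonzero entries and $\|g-f_\theta\|_\infty\le2CE(g)$. Since $P_0$ has finite support and $E(g)\le4$, equations (8) and (9) give

$$|m\theta_i+m'\theta_l-1|\le C'\sqrt{E(g)}\qquad(i\in I_1,\ l\in I_2). \tag{10}$$

Because $k<d$, some entry of $\theta$ is zero. If it lies in $I_1$, averaging (10) over $l$ gives $\theta(I_2)\ge1-C'\sqrt{E(g)}$. The other case is symmetric. Since $f_\theta(x_*)=\theta(I_1)$, the first claim follows.

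Now let $k=m=m'$. If $C'\sqrt{E(g)}<1$, then (10) makes every entry of the group opposite to the zero entry positive. This uses all $k$ terms, so $\theta(I_1)\in\{0,1\}$ and the distance is at most $2CE(g)$. Otherwise, the distance is at most $1\le C'^2E(g)$. ∎

### B.2 Lower Bounds for All Estimators

For $p\le1/2$, put $\varepsilon=(32np)^{-1/2}$. With the choices of $p$ below, $\varepsilon\le1/4$ for large $n$. Let $P_\pm$ draw from $P_0$ with probability $1-p$. With probability $p$, it draws $X=x_*$ and a label in $\{0,1\}$ with mean $1/2\pm\varepsilon$. Writing $z=g(x_*)$, we have

$$R_+(g)-R_+(f_1)=(1-p)E(g)+p\,[-z(1-z)+2\varepsilon(1-z)],$$

$$R_-(g)-R_-(f_2)=(1-p)E(g)+p\,[-z(1-z)+2\varepsilon z].$$

Both brackets decrease on $[-1,0]$, so for a lower bound we may replace $z$ by $z_+=\max(z,0)$.

For $k<m+m'$, Lemma 1 gives

$$E(g)/4-2p\,z_+(1-z_+)\ge-\zeta,\qquad\zeta=4\Gamma^2p^2. \tag{11}$$

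If $k=m=m'$ and $p\le1/(8\Gamma)$, then (11) holds with $\zeta=0$. In either case,

$$R_+(g)-R_+(f_1)\ge2p\varepsilon(1-z_+)-\zeta,\qquad R_-(g)-R_-(f_2)\ge2p\varepsilon z_+-\zeta. \tag{12}$$

Take $m'=m$, so that $f_1,f_2\in\mathcal F_m$. We have $n\,\mathrm{KL}(P_+\|P_-)\le16np\varepsilon^2=1/2$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Every estimator therefore satisfies $\mathbb E_+(1-z_+)+\mathbb E_-z_+\ge1/2$. Averaging (12) gives

$$V_n(m,k)\ge p\varepsilon/2-\zeta.$$

For $k=m$, take $p=1/(8\Gamma)$ and $\zeta=0$ to obtain $c\,n^{-1/2}$.

For $m<k<2m$, choose $p$ so that $p/\varepsilon=\sqrt{32np^3}=1/(40\Gamma^2)$. Then $p\asymp n^{-1/3}$, $\zeta=p\varepsilon/10$ and $p\varepsilon\asymp n^{-2/3}$. This gives $c\,n^{-2/3}$.

### B.3 Lower Bound for Least Squares

Take $m'=k$, so that $f_1\in\mathcal F_m$, $f_2\in\mathcal F_k$ and $k<m+m'$. Choose $p$ as in the preceding paragraph, and sample from $P_+$.

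Let $\hat p$ be the fraction of observations at $x_*$, let $1/2+\hat\varepsilon$ be their mean label, and let $\hat P_0$ be the empirical law of the other observations. Consider the event

$$p/2\le\hat p\le2p,\qquad\|\hat P_0-P_0\|_1\le n^{-2/5},\qquad\hat\varepsilon\le-\varepsilon.$$

The first two conditions hold with probability tending to one. By the central limit theorem, the probability of the third tends to $\mathbb P(\mathcal N(0,1)\le-1/\sqrt2)>1/5$. The event thus has probability at least $1/5$ for large $n$.

On the support of $P_0$, the losses of $g$ and $f_2$ differ by at most $C\sqrt{E(g)}$, by (9). On the event, their average difference under $\hat P_0$ is therefore at least

$$E(g)-Cn^{-2/5}\sqrt{E(g)}\ge E(g)/2-C'n^{-4/5}.$$

At $x_*$, their average difference is $-z(1-z)-2\hat\varepsilon z$. For large $n$, every $g\in\mathcal F_k$ with $z\ge1/2$ thus satisfies, by (11),

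$$R_n(g)-R_n(f_2)\ge\frac{E(g)}4-2p\,z(1-z)+\frac{p\varepsilon}2-C'n^{-4/5}\ge\frac{2p\varepsilon}5-C'n^{-4/5}>0.$$

So on the event, every least squares solution has $z<1/2$. The first inequality in (12) now gives

$$\mathbb ER_+(\hat g_k)-R_+(f_1)\ge\frac{p\varepsilon}5-\zeta=\frac{p\varepsilon}{10}\ge c\,n^{-2/3}.\qquad∎$$
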